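# TWO-SIDED ERROR BOUNDS FOR KRYLOV SUBSPACE ESTIMATION IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov subspace estimation algorithm of Schneider and Willsky approximates the error variances of a linear least-squares estimate. Its convergence theorem is an upper bound that requires geometrically separated eigenvalues and credits $k$ iterations with about $k/4$ of them. This paper gives matching upper and lower bounds for every spectrum, assuming exact arithmetic, white noise, and one Gaussian starting vector. With probability $1-\varepsilon$, the summed error in the variances of the measured signal is that of an ideal estimator retaining the eigenvectors at $N$ Fekete points of the spectrum, up to a factor $1\pm\varepsilon$ and a shift of $O(\log(N/\varepsilon))$ iterations from $k=N$. The same holds for the unknown when its errors are normalized by the prior covariance. The shift does not depend on the dimension, the eigenvalues, or the noise level, and its order in $\varepsilon$ is optimal. A companion bound controls the relative error in every individual variance.

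**Key words.** Krylov subspaces, error variances, Lanczos iteration, Fekete points

**AMS subject classifications.** 65F10, 65F15, 93E10

## 1. Introduction.

Consider estimating a zero-mean random vector $x$ from $m$ measurements $y=z+n$, where $z=Cx$ and the noise $n$ is uncorrelated with $x$. Write $\Lambda_x,\Lambda_z,\Lambda_n$, and $\Lambda_y=\Lambda_z+\Lambda_n$ for the covariances. The best linear estimate has error covariance
$$\Lambda_{e_x}=\Lambda_x-\Lambda_xC^T\Lambda_y^{-1}C\Lambda_x. \tag{1.1}$$
In large problems one can multiply by $\Lambda_y$ but cannot invert it. Schneider and Willsky [14] approximate the diagonal of (1.1) by using only the functionals of $y$ that lie in a $k$-dimensional Krylov subspace with a random starting vector $s$.

Their main result [14, Theorem 4.1] bounds the summed error in these variances by two terms. One is a random multiple of $\|s\|^2\gamma^{-k/4}$, or of $\|s\|^2\gamma^{-k/2}$ when estimating $z$, where $\gamma>1$ measures eigenvalue separation. The other is a weighted sum over the spectrum beginning at index $\lfloor k/4\rfloor$. The bound degenerates when two eigenvalues approach each other, and there is no lower bound. For white noise, this paper removes the spectral hypotheses and determines the error from both sides.

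Related algorithms are used in Gaussian process regression [11, 17]. Stankewitz and Szabó [16] give iteration counts that suffice for minimax posterior contraction under conditions on the kernel spectrum. Li [7] bounds the discrepancy of posteriors computed by Golub–Kahan bidiagonalization, and Spantini et al. [15] identify the best low-rank covariance updates. For low-rank matrix approximation, Meyer, Musco, and Musco [9] analyze a single starting vector. Chen et al. [1] and Kressner and Shao [5] treat small blocks. These last three analyses give sufficient iteration counts in which the target rank is multiplied by the logarithm of an inverse gap. The count obtained here is necessary as well as sufficient on each problem, up to an additive logarithm, and it involves no gap.

The closest work in spirit is that of Rakhmanov [12] and Kuijlaars [6], from which comes the idea that an extremal distribution of points within the spectrum governs the Lanczos iteration. That theory describes limiting distributions of Ritz values when $k$ is proportional to $m$. Garza-Vargas and Kulkarni [2] prove concentration of the Lanczos output during the first $c\log m$ steps. Knowing the distribution of the Ritz values controls the present error only additively, on the scale of the largest eigenvalues, while the error itself may be exponentially smaller. The bounds below have relative accuracy $\varepsilon$ however small the error is.

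The new ingredient is Proposition 4.4. It shows that reweighting the starting vector by factors in a range $e^L$ delays convergence by only about $4L$ iterations. The proof deforms spectral weights exponentially, as in Moser's solution of the Toda lattice [10], for which finite propagation speed is known [3]. It also borrows the device of a moving weight from the theory of dispersive equations [8].

Section 2 describes the algorithm and its errors. Section 3 states the main result, and section 4 proves it. Section 5 works out two examples.

## 2. The estimation algorithm and its errors.

Let $\mathcal K(\Lambda_y,s,k)$ be the span of $s,\Lambda_ys,\dots,\Lambda_y^{k-1}s$. Algorithm 2.1 of [14] builds a basis $P$ of this space with $P^T\Lambda_yP=I$ and returns the diagonal of
$$\Lambda_{e_x,k}=\Lambda_x-\Lambda_xC^TPP^TC\Lambda_x .$$
We assume exact arithmetic throughout. If the subspace stops growing, the output is held fixed.

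Let $\Pi_k(v)$ be the orthogonal projection onto $\mathcal K(\Lambda_y,v,k)$. For $v=\Lambda_y^{1/2}s$ one has $\Lambda_y^{1/2}PP^T\Lambda_y^{1/2}=\Pi_k(v)$. Hence the excess covariances for $x$ and $z$ are
$$D_{x,k}=\Lambda_{e_x,k}-\Lambda_{e_x}=\Lambda_xC^T\Lambda_y^{-1/2}(I-\Pi_k(v))\Lambda_y^{-1/2}C\Lambda_x,\qquad D_{z,k}=CD_{x,k}C^T. \tag{2.1}$$

Suppose now that $\Lambda_n=\sigma^2I$. Let $\mu_1\ge\dots\ge\mu_m\ge0$ be the eigenvalues of $\Lambda_z$, and put
$$f_x(\mu)=\frac{\mu}{\mu+\sigma^2},\qquad f_z(\mu)=\frac{\mu^2}{\mu+\sigma^2}.$$
With $\Lambda_x^+$ denoting the pseudoinverse, (2.1) gives
$$\begin{aligned}
E_{x,k}&:=\operatorname{tr}(\Lambda_x^+D_{x,k})=\operatorname{tr}[(I-\Pi_k(v))f_x(\Lambda_z)],\\
E_{z,k}&:=\operatorname{tr}D_{z,k}=\operatorname{tr}[(I-\Pi_k(v))f_z(\Lambda_z)].
\end{aligned}\tag{2.2}$$
The two quantities bounded in [14] are $E_{z,k}$ and $\operatorname{tr}D_{x,k}$. The latter is at most $\|\Lambda_x\|E_{x,k}$, with equality when $\Lambda_x\propto I$. By Ky Fan's principle, the least error in (2.2) attainable with any $k$ functionals is $\sum_{j>k}f(\mu_j)$, where $f$ is $f_x$ or $f_z$.

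We also consider the least $\rho_k\ge0$ for which
$$\Lambda_{e_x}\preceq\Lambda_{e_x,k}\preceq(1+\rho_k)\Lambda_{e_x}.$$
This is the worst relative error in the computed variance of a linear functional of $x$. It is given by
$$\sigma^2\rho_k=\max\{w^T\Lambda_zw:\ \|w\|\le1,\ \Pi_k(v)w=0\}. \tag{2.3}$$
To see this, let $W=C\Lambda_x^{1/2}$ and associate with each vector $a$ the vector $a'=\sigma(W^TW+\sigma^2I)^{-1/2}\Lambda_x^{1/2}a$. Then
$$a^T\Lambda_{e_x}a=\|a'\|^2,\qquad \sigma^2a^TD_{x,k}a=\|(I-\Pi_k(v))Wa'\|^2 .$$
The vectors $a'$ cover the range of $W^T$. So $\sigma^2\rho_k=\|(I-\Pi_k(v))W\|^2$, which is (2.3).

## 3. The main convergence result.

Let $\bar m$ be the number of distinct eigenvalues of $\Lambda_z$. For $1\le N\le\bar m$, a *Fekete set* $F_N$ is an $N$-element subset of $\{1,\dots,m\}$ that maximizes
$$\prod_{i,j\in F_N,\ i<j}|\mu_i-\mu_j|. \tag{3.1}$$
Fix any such set for each $N$ before drawing $s$. Define
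$$R_{x,N}=\sum_{j\notin F_N}f_x(\mu_j),\qquad R_{z,N}=\sum_{j\notin F_N}f_z(\mu_j),\qquad \mu_N^*=\max_{j\notin F_N}\mu_j,$$
with an empty maximum taken to be zero. An estimator that used exactly the eigenvectors indexed by $F_N$ would have errors $R_{x,N}$, $R_{z,N}$, and $\mu_N^*/\sigma^2$.

*Assumptions.*

1. The vector $s$ is zero-mean Gaussian, with covariance $\Lambda_y$ or a positive multiple of $I$.
2. $\Lambda_n=\sigma^2I$ with $\sigma>0$.

The first assumption is also made in [14]. The second holds for the transformed data whenever the noise is whitened by preconditioning [14, section 5.1].

**THEOREM 3.1.** *Suppose Assumptions 1 and 2 hold. Let $0<\varepsilon<1$ and*
$$d_N=\lceil32\log(4N/\varepsilon)\rceil .$$
*With probability at least $1-\varepsilon$, the following hold simultaneously for all $1\le N\le\bar m$ and $k\ge0$:*
$$E_{x,k}\le(1+\varepsilon)R_{x,N},\qquad E_{z,k}\le(1+\varepsilon)R_{z,N}\qquad\text{if }k\ge N+d_N, \tag{3.2}$$
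$$E_{x,k}\ge(1-\varepsilon)R_{x,N},\qquad E_{z,k}\ge(1-\varepsilon)R_{z,N}\qquad\text{if }k\le N-d_N, \tag{3.3}$$
*and*
$$\rho_k\le\frac{2\mu_N^*}{\sigma^2}\quad\text{if }k\ge N+d_N+2\log m,\qquad\quad \rho_k\ge\frac{\mu_N^*}{2\sigma^2}\quad\text{if }k\le N-d_N. \tag{3.4}$$

The eigenvalues may decay at any rate, cluster, or repeat. For example, a Fekete set contains at most one copy of a repeated eigenvalue, so the other copies remain in the error, as they must. Because of (3.3), the bound (3.2) can be improved only in the factor $1+\varepsilon$ and the delay $d_N$. Section 5.2 shows that a delay of order $\log(1/\varepsilon)$ is unavoidable. The proof uses only that no single exchange of indices increases (3.1), so local maximizers may replace Fekete sets.

For a direct comparison with [14], let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Lambda_y$, with orthonormal eigenvectors $u_j$, and set $\nu_j=\lambda_j-\lambda_m$. The separation hypothesis of [14] is
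$$\nu_{j+1}\le e^{-h}\nu_j \tag{3.5}$$
for all $j$, where $h=\log(1+\lambda_{\rm sep})>0$.

**COROLLARY 3.2.** *Suppose Assumption 2 holds, $\nu_N>0$, and (3.5) holds for $j<N$. Then $F_N$ contains every index $j<N-3/h-\log N$. In particular, under Assumption 1 and on the event of Theorem 3.1, every $k\ge N+d_N$ satisfies*
$$\operatorname{tr}D_{x,k}\le(1+\varepsilon)\|\Lambda_x\|\sum_{j\ge N-3/h-\log N}f_x(\mu_j),\qquad
\operatorname{tr}D_{z,k}\le(1+\varepsilon)\sum_{j\ge N-3/h-\log N}f_z(\mu_j).$$

Thus the index $k/4$ becomes $k-3/h-O(\log(k/\varepsilon))$, and the term containing $\gamma$ disappears.

The theorem in [14] also admits colored noise if $\Lambda_z$ and $\Lambda_y$ commute. The next statement covers that case in expectation and does not require commutativity. It is an elementary refinement of the polynomial argument of Saad [13] that is used in [14].

**PROPOSITION 3.3.** *Suppose Assumption 1 holds and $\Lambda_y$ is positive definite, with distinct eigenvalues satisfying (3.5) for all $j<m$. Put $r_j=\lambda_j^{-1/2}\Lambda_xC^Tu_j$. For $k\le m$,*
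$$\mathrm E[D_{x,k}]=\sum_{j=1}^m\omega_{j,k}\,r_jr_j^T,$$
*where $0\le\omega_{j,k}\le1$ and, for $j<k$,*
$$\omega_{j,k}\le\frac{2e^{\pi^2/(3h)}}{\sqrt{1-e^{-2h}}}\;e^{-h(k-j)^2/2}. \tag{3.6}$$

Under the hypotheses of [14], and in its notation, $\|r_j\|^2\le\|\Lambda_x\|\bar\lambda_j/\sigma^2$. So the sum effectively begins at a distance from $k$ that depends only on $h$.

## 4. Convergence analysis.

The plan is to shrink the components of the starting vector outside $F_N$ until the Krylov subspace nearly coincides with the span of the Fekete eigenvectors. The Fekete property implies that a factor polynomial in $N/\varepsilon$ suffices. The main task is to show that such a change is worth only logarithmically many iterations.

Assumption 2 is in force through section 4.4. Vectors and matrices are written in the basis $u_j$. Let $f$ be either $f_x$ or $f_z$, put $f_j=f(\mu_j)$, and write
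$$E_k(v)=\sum_jf_j\bigl(1-\Pi_k(v)_{jj}\bigr).$$
This quantity is nonincreasing in $k$.

We use two facts about $\Pi=\Pi_k(v)$. The number $1-\Pi_{ii}$ is the squared distance from $u_i$ to the Krylov subspace. Hence, if $v_i\ne0$, $\deg p<k$, and $p(\mu_i)=1$, then
$$1-\Pi_{ii}\le v_i^{-2}\sum_{j\ne i}v_j^2p(\mu_j)^2. \tag{4.1}$$
Also, with the maximum taken over polynomials for which the denominator is nonzero,
$$\Pi_{jj}=\max_{\deg p<k}\frac{v_j^2p(\mu_j)^2}{\sum_iv_i^2p(\mu_i)^2}. \tag{4.2}$$

### 4.1. Reweighting the starting vector.

Let $\Xi=\operatorname{diag}(\xi_j)$ with $|\xi_j|\le L/2$, and let $v(\tau)=e^{\tau\Xi/2}v$. Along this path, abbreviate $\Pi=\Pi_k(v(\tau))$ and $E_k=E_k(v(\tau))$. A dot denotes $d/d\tau$.

**PROPOSITION 4.1.** *One has $|\dot E_k|\le LE_k$ and*
$$\dot E_k=-\operatorname{tr}\bigl[\Xi\,\Pi f(\Lambda_z)(I-\Pi)\bigr]=-\frac12\sum_{i,j}\Pi_{ij}^2(\xi_i-\xi_j)(f_i-f_j). \tag{4.3}$$

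*Proof.* Since $\Xi$ commutes with $\Lambda_z$, the Krylov subspace has a basis $V(\tau)=e^{\tau\Xi/2}V(0)$. Differentiating $\Pi=V(V^TV)^{-1}V^T$ gives
$$\dot\Pi=\tfrac12\bigl[(I-\Pi)\Xi\Pi+\Pi\Xi(I-\Pi)\bigr].$$
This yields the first equality in (4.3). It also gives $\dot\Pi_{jj}=\sum_i\Pi_{ij}^2(\xi_j-\xi_i)$, and symmetrizing in $i$ and $j$ yields the second. Finally,
$$|\dot\Pi_{jj}|\le L\sum_{i\ne j}\Pi_{ij}^2=L\,\Pi_{jj}(1-\Pi_{jj})\le L(1-\Pi_{jj}).$$
Multiply by $f_j$ and sum over $j$. □

Call a function $\phi$ *admissible* if, for some $c\ge0$, both $\phi(\mu)$ and $(\mu+c)/\phi(\mu)$ are positive and nondecreasing on the spectrum of $\Lambda_z$.

**PROPOSITION 4.2.** *For every vector $g$ and admissible $\phi$,*
$$E_{k+1}(g)\le E_k(\phi(\Lambda_z)g)\le E_k(g),\qquad E_{k+1}(g)\le E_k(f(\Lambda_z)^{1/2}g).$$

*Proof.* Row $j$ of $\Pi$ vanishes if $v_j=0$. So, by the last expression in (4.3), $E_k(v)$ does not increase when $v$ is multiplied by a function of $\Lambda_z$ that is positive and nondecreasing on $\{\mu_j:v_j\ne0\}$. Moreover,
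$$\mathcal K(\Lambda_y,(\Lambda_z+cI)g,k)\subseteq\mathcal K(\Lambda_y,g,k+1).$$
Therefore
$$E_{k+1}(g)\le E_k((\Lambda_z+cI)g)\le E_k(\phi(\Lambda_z)g)\le E_k(g).$$
The function $\mu/\sqrt{f(\mu)}$ is positive and increasing for $\mu>0$. Hence, in the same way, $E_{k+1}(g)\le E_k(\Lambda_zg)\le E_k(f(\Lambda_z)^{1/2}g)$. □

### 4.2. A bound on the delay caused by reweighting.

Let $\delta_i=E_{i-1}-E_i\ge0$ be the gain at iteration $i$. The next result bounds the sensitivity of $E_k$ by the gains at four neighboring iterations.

**PROPOSITION 4.3.** *For $k\ge2$,*
$$|\dot E_k|\le\frac{3L}{4}(\delta_{k-1}+\delta_k+\delta_{k+1}+\delta_{k+2}). \tag{4.4}$$

*Proof.* By scaling, take $\sigma=1$. Run the Lanczos iteration from $v(\tau)$ until it terminates. Its vectors span an invariant subspace, on which $\Lambda_z$ is represented by a tridiagonal matrix $T\succeq0$. If $k$ is at least the order of $T$, then $\dot E_k=0$ by (4.3). So suppose that $k$ is smaller.

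Put $G=(I+T)^{-1}$ and $M=f(T)\succeq0$. Then $M_{ii}=\delta_i$. Since $M$ equals $I-G$ or $T-I+G$, it agrees with $-G$ or with $G$ wherever $|i-j|\ge2$.

We claim that, for $b=a+2$, the corner block $G^{(a)}=(G_{ij})_{i\le a,\ j\ge b}$ has rank at most one and satisfies
$$\|G^{(a)}\|\le\delta_a+\delta_b. \tag{4.5}$$
There is nothing to prove if the block is empty. Deleting row and column $a$ makes $I+T$ block diagonal, and the inverse of the resulting matrix has entries $G_{ij}-G_{ia}G_{aj}/G_{aa}$. Thus $G_{ij}=G_{ia}G_{aj}/G_{aa}$ for $i\le a\le j$. Applying this at both $a$ and $b$ gives
$$G_{ij}=\frac{G_{ia}G_{ab}G_{bj}}{G_{aa}G_{bb}}\qquad(i\le a,\ j\ge b).$$
This proves the rank assertion. Because $G^2\preceq G$, column $a$ of $G$ has squared norm at most $G_{aa}$, and likewise for $b$. Also $|G_{ab}|=|M_{ab}|\le\sqrt{\delta_a\delta_b}$. Hence
$$\|G^{(a)}\|\le\sqrt{\frac{\delta_a\delta_b}{G_{aa}G_{bb}}}. \tag{4.6}$$

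Since $(\mu/(1+\mu))^2\le f(\mu)$, we have $(1-G_{ii})^2\le((I-G)^2)_{ii}\le\delta_i$. If $\delta_a+\delta_b\le1/2$, it follows that
$$G_{aa}G_{bb}\ge(1-\sqrt{\delta_a})(1-\sqrt{\delta_b})=\tfrac12(1-\sqrt{\delta_a}-\sqrt{\delta_b})^2+\tfrac12(1-\delta_a-\delta_b)\ge\tfrac14,$$
and (4.6) gives (4.5). If $\delta_a+\delta_b>1/2$, then (4.5) holds because $G^{(a)}$ is a submatrix of $G-I/2$, whose norm is at most $1/2$.

In the Lanczos basis, $\Pi f(\Lambda_z)(I-\Pi)$ is the block $(M_{ij})_{i\le k<j}$. Up to sign, this block consists of the entry $M_{k,k+1}$, the corner $G^{(k-1)}$, and the last row of $G^{(k)}$. Each piece has rank at most one. The nuclear norm of the block is therefore at most
$$\tfrac12(\delta_k+\delta_{k+1})+(\delta_{k-1}+\delta_{k+1})+(\delta_k+\delta_{k+2})\le\tfrac32\sum_{i=k-1}^{k+2}\delta_i .$$
Now use (4.3) and $\|\Xi\|\le L/2$. □

Inequality (4.4) limits the speed at which gains can be moved to later iterations. We exploit this with a weight that moves faster.

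**PROPOSITION 4.4.** *Let $\tilde v_j=e^{\xi_j/2}v_j$, where $\max_j\xi_j-\min_j\xi_j\le L$. If $0<\theta<1$, $k_0\ge0$, and*
$$k\ge k_0+3+4L+4\log(1/\theta),$$
*then $E_k(\tilde v)\le(1+\theta)^2E_{k_0}(v)$.*

*Proof.* Rescaling $\tilde v$, we may assume that $|\xi_j|\le L/2$. Follow the path $v(\tau)$ for $0\le\tau\le1$. Let $\Psi(t)=(1+e^{-t/2})^{-1}$. Then
$$\Psi(t+2)-\Psi(t-2)=\frac{\sinh1}{\cosh(t/2)+\cosh1}\le\frac{5}{4(\cosh(t/2)+1)}=5\Psi'(t). \tag{4.7}$$
Define
$$\psi_i(\tau)=\Psi\bigl(i-k_0-4-2\log(1/\theta)-4L\tau\bigr),\qquad \Phi(\tau)=E_m+\sum_{i\ge k_0+3}\psi_i\delta_i .$$
The sum is finite, and $\Phi(0)\le E_{k_0}(v)$. By (4.3), $\dot E_j=0$ for $j\ge m$. Summation by parts gives
$$\dot\Phi=\psi_{k_0+3}\dot E_{k_0+2}+(\psi_{k_0+4}-\psi_{k_0+3})\dot E_{k_0+3}+\sum_{j\ge k_0+4}(\psi_{j+1}-\psi_j)\dot E_j+\sum_{i\ge k_0+3}\dot\psi_i\delta_i. \tag{4.8}$$

By (4.4), the first sum in (4.8) is at most
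$$\frac{3L}{4}\sum_{i\ge k_0+3}(\psi_{i+2}-\psi_{i-2})\delta_i .$$
By (4.7), $\frac{3L}{4}(\psi_{i+2}-\psi_{i-2})\le-\dot\psi_i$. The two sums in (4.8) therefore have a nonpositive total.

For $j\ge k_0$, Proposition 4.1 gives $|\dot E_j|\le LE_{k_0}(v(\tau))\le Le^{L\tau}E_{k_0}(v)$. Also $\psi_{k_0+4}\le\theta e^{-2L\tau}$. Thus
$$\dot\Phi\le\theta Le^{-L\tau}E_{k_0}(v),$$
and integration gives $\Phi(1)\le(1+\theta)E_{k_0}(v)$.

For $i>k$, the hypothesis on $k$ gives $\psi_i(1)\ge\Psi(2\log(1/\theta))=(1+\theta)^{-1}$. Hence $E_k(\tilde v)\le(1+\theta)\Phi(1)$. □

### 4.3. Comparison with a set of eigenvectors.

Let $F$ index $N$ distinct eigenvalues. For $i\in F$, define the Lagrange polynomial
$$\ell_i(\mu)=\prod_{j\in F,\ j\ne i}\frac{\mu-\mu_j}{\mu_i-\mu_j}.$$
Exchanging $i\in F$ for $j\notin F$ multiplies (3.1) by $|\ell_i(\mu_j)|$. Consequently,
$$|\ell_i(\mu_j)|\le1\quad\text{if $F$ is a Fekete set.} \tag{4.9}$$

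**PROPOSITION 4.5.** *Let $R=\sum_{j\notin F}f_j$. Let $g$ have nonzero components, and let $\Theta\ge1$ satisfy*
$$\sum_{i\in F}\sum_{j\notin F}f_j\,\ell_i(\mu_j)^2\,\frac{g_j^2}{g_i^2}\le\Theta R. \tag{4.10}$$
*Suppose $v=\phi(\Lambda_z)g$ with $\phi$ admissible, $0<\theta<1$, and $d\ge4+4\log(\Theta/\theta^2)$. Then*
$$E_k(v)\le(1+\theta)^3R\quad\text{if }k\ge N+d,\qquad E_k(v)\ge(1-\theta)^3R\quad\text{if }0\le k\le N-d.$$

*Proof.* Set $\eta=\theta/\Theta$. Let $g'_j=g_j$ for $j\in F$ and $g'_j=\sqrt\eta\,g_j$ otherwise. Proposition 4.4 applies to this reweighting and to its inverse with $L=\log(\Theta/\theta)$. The resulting delay is at most $d-1$.

For the upper bound, let $v'=f(\Lambda_z)^{1/2}g'$. If $i\in F$ and $f_i>0$, then (4.1) with $p=\ell_i$ gives
$$f_i\bigl(1-\Pi_N(v')_{ii}\bigr)\le\eta\sum_{j\notin F}f_j\,\ell_i(\mu_j)^2g_j^2/g_i^2 .$$
These terms total at most $\theta R$, and the indices outside $F$ contribute at most $R$. So $E_N(v')\le(1+\theta)R$. Propositions 4.2 and 4.4 now give
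$$E_k(v)\le E_k(g)\le E_{k-1}(f(\Lambda_z)^{1/2}g)\le(1+\theta)^2E_N(v')\le(1+\theta)^3R.$$

For the lower bound, let $\deg p<N$. Interpolation and the Cauchy–Schwarz inequality give
$$p(\mu_j)^2\le\Bigl(\sum_{i\in F}\ell_i(\mu_j)^2/g_i^2\Bigr)\Bigl(\sum_{i\in F}g_i^2p(\mu_i)^2\Bigr).$$
By (4.2), $\Pi_N(g')_{jj}\le\eta g_j^2\sum_{i\in F}\ell_i(\mu_j)^2/g_i^2$ for $j\notin F$. Thus $E_N(g')\ge(1-\theta)R$. The same two propositions give
$$E_k(v)\ge E_{k+1}(g)\ge(1+\theta)^{-2}E_N(g')\ge(1-\theta)^3R.\qquad\square$$

### 4.4. Proof of Theorem 3.1.

*Proof.* By Assumption 1, $v=\Lambda_y^{1/2}s=\phi(\Lambda_z)g$, where the $g_j$ are independent standard Gaussian variables and $\phi(\mu)$ is a multiple of $(\mu+\sigma^2)^{1/2}$ or of $\mu+\sigma^2$. Both functions are admissible with $c=\sigma^2$.

Fix $N$, and write $F=F_N$, $\mu^*=\mu_N^*$, and $t=\varepsilon/(7N^2)$. If $\mu^*>0$, choose $j^*\notin F$ with $\mu_{j^*}=\mu^*$. The variable $g_1^{-2}$ has the one-sided stable law of index $1/2$, so $\sum_{i\in F}g_i^{-2}$ is distributed as $N^2g_1^{-2}$. Since $\mathrm P\{|g_1|<t\}\le t$, this fact and Markov's inequality show that, with probability at least $1-4t$,
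$$\sum_{i\in F}g_i^{-2}\le\frac{N^2}{t^2},\qquad \sum_{j\notin F}f_jg_j^2\le\frac1t\sum_{j\notin F}f_j\ \ \text{for }f=f_x,f_z,\qquad g_{j^*}^2\le\frac1t . \tag{4.11}$$
The last condition is omitted if $\mu^*=0$. Because $\sum_N4\varepsilon/(7N^2)<\varepsilon$, these inequalities hold for all $N$ at once with probability at least $1-\varepsilon$. We work on that event.

By (4.9) and (4.11), condition (4.10) holds with $\Theta=N^2/t^3=343N^8/\varepsilon^3$. Take $\theta=\varepsilon/4$. Then
$$4+4\log(\Theta/\theta^2)\le39+32\log N+20\log(1/\varepsilon)\le d_N .$$
Moreover, $(1+\theta)^3\le1+\varepsilon$ and $(1-\theta)^3\ge1-\varepsilon$. Proposition 4.5 therefore proves (3.2) and (3.3).

For (3.4), note that $d_N\ge4+4\log\Theta$ and $(2/3)^2\le e^{-1/2}$. Hence
$$(2/3)^{2d-2}\,\Theta\le\tfrac14\ \ \text{if }d\ge d_N,\qquad (2/3)^{2d-2}\,\Theta m\le\tfrac14\ \ \text{if }d\ge d_N+2\log m. \tag{4.12}$$

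Suppose $d=k-N\ge d_N+2\log m$. Every $i$ with $\mu_i>3\mu^*/2$ belongs to $F$. Apply (4.1) with $p(\mu)=\ell_i(\mu)(\mu/\mu_i)^d$. By (4.9) and the monotonicity of $\phi$,
$$\mu_i\bigl(1-\Pi_k(v)_{ii}\bigr)\le(2/3)^{2d-1}g_i^{-2}\sum_{j\notin F}\mu_jg_j^2 .$$
Since $\mu=\sigma^2f_x(\mu)+f_z(\mu)$, the last sum is at most $m\mu^*/t$ by (4.11). The left-hand sides therefore total at most $\mu^*/4$, by (4.11) and (4.12). If $\|w\|\le1$ and $\Pi_k(v)w=0$, then $w_i^2\le1-\Pi_k(v)_{ii}$. So
$$w^T\Lambda_zw\le\tfrac32\mu^*+\tfrac14\mu^*\le2\mu^* .$$
By (2.3), this is the upper bound in (3.4).

Suppose instead that $d=N-k\ge d_N$ and $\mu^*>0$. Define $w$ by
$$w_{j^*}=1/v_{j^*},\qquad w_i=-\ell_i(\mu^*)(\mu_i/\mu^*)^d/v_i\quad(i\in F),$$
with all other components zero. If $\deg p<k$, then $\mu^dp(\mu)$ is reproduced by interpolation on $F$, and so $w^Tp(\Lambda_z)v=0$. Thus $\Pi_k(v)w=0$.

Admissibility gives $\phi(\mu^*)/\phi(\mu_i)\le\mu^*/\mu_i$ for $0<\mu_i\le\mu^*$, and $w_i=0$ if $\mu_i=0$. Consequently,
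$$\sum_{\mu_i<2\mu^*/3}\frac{w_i^2}{w_{j^*}^2}\le(2/3)^{2d-2}g_{j^*}^2\sum_{i\in F}g_i^{-2}\le\frac14 .$$
At least $4/5$ of $\|w\|^2$ thus lies on eigenvalues no smaller than $2\mu^*/3$. The Rayleigh quotient of $w$ exceeds $\mu^*/2$, and (2.3) completes the proof. □

### 4.5. Separated eigenvalues.

Both remaining statements follow from one estimate.

**PROPOSITION 4.6.** *Suppose $\nu_N>0$ and (3.5) holds for $j<N$. For $j\le N$, let $p_j$ be the Lagrange polynomial for $\nu_j$ among the nodes $\nu_1,\dots,\nu_N$. Then*
$$|p_j(\nu)|\le\exp\Bigl(\frac{\pi^2}{3h}-\frac h2(N-j)(N-j+1)\Bigr)\qquad(0\le\nu\le\nu_N).$$

*Proof.* The factor $|\nu-\nu_i|/|\nu_j-\nu_i|$ is at most $(1-e^{-h(j-i)})^{-1}$ for $i<j$. It is at most $e^{-h(i-j)}(1-e^{-h(i-j)})^{-1}$ for $i>j$. Multiply these bounds and use
$$-\sum_{i\ge1}\log(1-e^{-hi})\le-\int_0^\infty\log(1-e^{-ht})\,dt=\frac{\pi^2}{6h}.\qquad\square$$

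*Proof of Corollary 3.2.* Here $\nu_i=\mu_i-\mu_m$. Suppose $j\le N$ and $j\notin F_N$. Interpolate $p_j$ on $F_N$. Only nodes with index greater than $N$ contribute, so (4.9) and Proposition 4.6 give
$$1=p_j(\nu_j)\le N\exp\Bigl(\frac{\pi^2}{3h}-\frac h2(N-j)^2\Bigr).$$
Thus
$$(N-j)^2\le\frac{2\pi^2}{3h^2}+\frac{2\log N}{h}\le\Bigl(\frac3h+\log N\Bigr)^2 .$$
The trace bounds now follow from (3.2). □

*Proof of Proposition 3.3.* In the basis $u_j$, the components of $v=\Lambda_y^{1/2}s$ are independent standard Gaussian variables $g_j$ multiplied by positive factors that decrease with $j$. Changing the sign of $g_j$ conjugates $\Pi_k(v)$ by the corresponding reflection. So $\mathrm E[\Pi_k(v)]$ is diagonal, and (2.1) gives the stated expansion with $\omega_{j,k}=\mathrm E[1-\Pi_k(v)_{jj}]$.

For $j<k$, take $N=k-1$ and $p(\nu)=(\nu/\nu_j)p_j(\nu)$. Inequality (4.1) holds with $\nu$ in place of $\mu$ for any noise covariance. Hence
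$$1-\Pi_k(v)_{jj}\le\min\{1,S/g_j^2\},\qquad S=\sum_{i\ge k}g_i^2p(\nu_i)^2 .$$
The variable $S$ is independent of $g_j$. Bounding the Gaussian density by $(2\pi)^{-1/2}$ shows that $\mathrm E\min\{1,a^2/g_j^2\}\le2a$ for $a\ge0$. Thus $\omega_{j,k}\le2(\mathrm E[S])^{1/2}$. Proposition 4.6 and $\nu_i/\nu_j\le e^{-h(i-j)}$ give
$$(\mathrm E[S])^{1/2}\le\frac{e^{\pi^2/(3h)}}{\sqrt{1-e^{-2h}}}\,e^{-h(k-j)(k-j+1)/2},$$
which implies (3.6). □

## 5. Examples.

The first example shows that Theorem 3.1 is precise enough to yield exact constants. The second shows that the delay cannot be dispensed with. Both satisfy Assumptions 1 and 2 with $\sigma=1$.

### 5.1. Geometric decay.

**PROPOSITION 5.1.** *Let $\mu_j=e^{-h(j-1)}$. Consider a sequence of problems along which $h\to0$, $h\log k\to0$, $hk\to\infty$, and $h(m-k)\to\infty$. Then, in probability,*
$$\frac{E_{x,k}}{\sum_{j>k}f_x(\mu_j)}\to2,\qquad \frac{E_{z,k}}{\sum_{j>k}f_z(\mu_j)}\to6 .$$

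*Proof.* Put $q=e^{-h}$, and consider first the vector $v_j^\circ=\sqrt{\mu_j}$. Its orthogonal polynomials are rescaled $q$-Hahn polynomials with both parameters equal to one [4, section 14.6]. Number the rows of the Lanczos matrix $T$ of $\Lambda_z$ from $0$ to $m-1$. The recurrence in [4] gives
$$T_{ii}=q^{m-1}+A_i+B_i,\qquad T_{i,i+1}^2=A_iB_{i+1},$$
where $B_0=0$ and otherwise
$$A_i=\frac{(q^i-q^{m-1})(1-q^{i+1})^2}{(1-q^{2i+1})(1-q^{2i+2})},\qquad B_i=\frac{q^i(1-q^i)^2(1-q^{i+m})}{(1-q^{2i})(1-q^{2i+1})}.$$
Uniformly for $i\ge k/2$, it follows that
$$T_{ii}=(2+o(1))q^i,\qquad (T^2)_{ii}=(6+o(1))q^{2i}+O(q^{i+m}),\qquad (T^3)_{ii}=O(q^{3i}).$$

Now $E_{k'}(v^\circ)=\sum_{i\ge k'}f(T)_{ii}$. Also $\mu-\mu^2\le f_x(\mu)\le\mu$ and $\mu^2-\mu^3\le f_z(\mu)\le\mu^2$. For $k'=k+O(\log k)$, the two errors for $v^\circ$ are therefore
$$(2+o(1))\frac{q^k}{1-q}\qquad\text{and}\qquad(6+o(1))\frac{q^{2k}}{1-q^2}. \tag{5.1}$$

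Apply Proposition 4.5 with $F=F_N$, $g_j=1$, $\phi(\mu)=\sqrt\mu$, $\Theta=N$, and an arbitrarily small fixed $\theta$. It shows that (5.1) also describes $R_{x,N}$ and $R_{z,N}$ whenever $N=k+O(\log k)$. Theorem 3.1 with $N=k\pm d_{2k}$ transfers (5.1) to the Gaussian start, in probability. The two denominators in the statement are asymptotic to $q^k/(1-q)$ and $q^{2k}/(1-q^2)$. □

In this regime the algorithm loses exactly the factors $2$ and $6$ against the best $k$ functionals. Its errors decay like $q^k$ and $q^{2k}$, whereas the spectral sums in [14, Theorem 4.1] decay like $q^{k/4}$ and $q^{k/2}$.

### 5.2. Necessity of the delay.

Let $k$ be large and even, and let $s$ have covariance $I$. Give $\Lambda_z$ the small eigenvalues $i/(20k)$ for $1\le i\le k$, each with multiplicity $K=\lceil e^{10k}\rceil$. Give it also the simple large eigenvalues $1-i/(20k)$ for $1\le i\le k$. Then $m=k(K+1)$.

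If $\deg p<k$, interpolation at the small eigenvalues gives
$$\max_{[0,1]}|p|\le\frac{(40k)^{k-1}}{(k-1)!}\max_i|p(i/(20k))|\le(40e)^k\max_i|p(i/(20k))| .$$
With probability tending to one, $\sum g_j^2\ge K/2$ on each small eigenspace and $\sum g_j^2\le2k$ over the large eigenvalues. By (4.2), the diagonal entries of $\Pi_k(v)$ at the large eigenvalues then total at most $8k(40e)^{2k}/K=o(1)$. For either choice of $f$,
$$\operatorname{tr}[\Pi_k(v)f(\Lambda_z)]\le k/20+o(1).$$

The distinct eigenvalues are symmetric about $1/2$. Hence some Fekete set of size $N=k/2$ contains at least $k/4$ large ones. Since $f(0.95)>0.46$, this set has $\sum_{j\in F_N}f_j\ge0.115k$. Put $R=\sum_{j\notin F_N}f_j$, which is less than $m$. With probability tending to one,
$$E_k(v)\ge R+1>(1+1/m)R .$$
Thus the inequalities in (3.2) fail for $\varepsilon=1/m$ at the delay $k-N=k/2\ge\frac1{22}\log(1/\varepsilon)$.

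## 6. Conclusion.

For white noise and a Gaussian starting vector, the error of Krylov subspace estimation in exact arithmetic is determined, up to a logarithmic delay, by the Fekete points of the signal spectrum. The algorithm is nearly optimal in the measures (2.2) to the extent that these points include the large eigenvalues. Eigenvalue separation is one sufficient condition for that.

The analysis has several limits. The constant in $d_N$ has not been optimized and is too large to guide runs of a few hundred iterations. The term $\log(1/\varepsilon)$ has been shown to be necessary, but the term $\log N$ has not. For a general prior, the lower bound for $x$ concerns the normalized trace $E_{x,k}$, and only an upper bound is proved for $\operatorname{tr}D_{x,k}$. The block algorithm and the effects of rounding are not treated.
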